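\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\cut}{\mathrm{cut}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Ncut}{\mathrm{Ncut}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lsym}{L_{\mathrm{SYM}}}

\title{Path-Based Normalized Cuts: Linear Cheeger Inequalities, Sharp Relaxation Gaps, and Approximation Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering replaces the normalized cut problem by an eigenvalue problem. We ask how much this replacement loses when similarities are computed from the longest-leg path distance (LLPD), or from any other ultrametric. For every set of $n$ points, every kernel scale and every $K$, we prove that the $K$-way expansion $h_K$ and the $K$th eigenvalue of the normalized Laplacian satisfy
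\[
\tfrac12\lambda_K\le h_K\le\big(\tfrac12\ln n+\ln\ln n+5\big)\lambda_K .
\]
The coefficient of $\ln n$ is optimal, already for the Gaussian kernel on the real line. The minimum $K$-way normalized cut exceeds its spectral relaxation by a factor $O(\ln n)$, uniformly in $K$, and this order is attained. We also show that minimizing the normalized cut remains NP-hard for LLPD weights, but admits a polynomial-time approximation scheme with $K$ part of the input.
\end{abstract}

\section{Introduction}

Spectral clustering is usually derived as a relaxation. One would like to divide a similarity graph into $K$ parts with small normalized cut, and instead one computes $K$ eigenvectors \citep{ShiMalik,NJW}. The two problems can be far apart. Cheeger's inequality relates them only up to a square root, and the standard example of this loss is a long thin cluster, which has small eigenvalues but no comparably sparse cut.

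Path-based spectral clustering is designed for such clusters \citep{Fischer,Chang}. It uses the \emph{longest-leg path distance} (LLPD): the least $\epsilon$ such that two points can be joined through the data by steps of length at most $\epsilon$. \citet{LMM} proved that, for low-dimensional clusters in high-dimensional noise, the denoised LLPD weight matrix is nearly block constant. They deduced that its eigenvalues give the number of clusters and its eigenvectors give the labels. They also explain the method's success informally in terms of the normalized cut.

Their analysis suggests a question that we have not found in the literature. \emph{Does passing to LLPD make the spectral relaxation accurate on every dataset, including those that fit no cluster model?} We show that it does, up to a logarithm, and we determine that logarithm. The answer holds at all kernel scales at once, so it gives a meaning to every curve in the multiscale eigenvalue plots of \citet{LMM}.

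\subsection{Summary of Results}

We make three contributions.

First, we prove a \emph{linear higher-order Cheeger inequality} for all ultrametrics. It has no square root, no dependence on $K$, and no hypothesis on separation, balance or eigengaps. The loss is $(\frac12+o(1))\ln n$. We deduce that the relaxation of the $K$-way normalized cut loses a factor $O(\ln n)$.

Second, we prove \emph{matching lower bounds} with subsets of the real line. The loss affects the output as well as the objective value: LLPD spectral clustering can return a bipartition whose normalized cut is $(\frac12-o(1))\ln n$ times the optimum.

Finally, we show that \emph{the logarithm can be avoided without eigenvectors}. A linear-time pass over the single linkage dendrogram tests the $K$-way expansion within a factor $8$. The normalized cut can be approximated within $1+\epsilon$ in polynomial time, although computing it exactly is NP-hard.

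\medskip\noindent\textbf{Article outline.}
Section~\ref{sec:back} reviews earlier work, and Section~\ref{sec:main} states the results. Section~\ref{sec:res} studies the dendrogram as an electrical network. Upper bounds are proved in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:alg} treats algorithms, and Section~\ref{sec:conc} concludes. Three longer proofs are in the appendices.

\subsection{Notation}

Table~\ref{tab:not} collects the recurring symbols.

\begin{table}[htb]
\centering
\begin{tabular}{rl}
\toprule
$X$, $n$, $K$ & Dataset, number of points, number of clusters\\
$W$, $d_x$, $L$ & Weight matrix, degrees, unnormalized Laplacian\\
$\lambda_1\le\dots\le\lambda_n$ & Eigenvalues of the normalized Laplacian $\Lsym$\\
$\E(u)$, $\|u\|_d^2$ & $u^{\top}Lu$ and $\sum_x d_xu_x^2$\\
$\varphi(S)$, $h_K$, $\Ncut_K$ & Conductance, $K$-way expansion, minimum normalized cut\\
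$\T$, $C^+$ & Dendrogram, parent of the node $C$\\
$c_C$, $r_C$ & Capacity and resistance of the edge from $C$ to $C^+$\\
$\tau_K$ & $K$-way expansion of $\T$; see Definition~\ref{def:tau}\\
$\Lambda_n$ & $\frac12\ln n+\ln\ln n+5$\\
$a\vee b$, $a\wedge b$ & Larger and smaller of $a$ and $b$\\
\bottomrule
\end{tabular}
\caption{Principal notation.}\label{tab:not}
\end{table}

\section{Background}\label{sec:back}

\subsection{Normalized Cuts and Their Relaxation}

Let $W$ be a symmetric matrix of positive weights on $X$. Put $d_x=\sum_yW_{xy}$, $D=\mathrm{diag}(d_x)$ and $L=D-W$. The eigenvalues of $\Lsym=D^{-1/2}LD^{-1/2}$ are those of $Lu=\lambda Du$, and by an \emph{eigenvector} we mean a solution of this equation. For nonempty $S\subseteq X$ let
\[
\cut(S)=\sum_{x\in S,\,y\notin S}W_{xy},\qquad \vol(S)=\sum_{x\in S}d_x,\qquad \varphi(S)=\frac{\cut(S)}{\vol(S)} .
\]
Define
\[
h_K=\min_{S_1,\dots,S_K\text{ disjoint}}\ \max_j\varphi(S_j),\qquad
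\Ncut_K=\min_{S_1\sqcup\dots\sqcup S_K=X}\ \sum_j\varphi(S_j),
\]
where all sets are nonempty. Write $\Ncut(S)=\varphi(S)+\varphi(X\setminus S)$. Testing with indicator functions gives the standard bounds
\begin{equation}\label{eq:easy}
\tfrac12\lambda_K\le h_K,\qquad \lambda_1+\dots+\lambda_K\le\Ncut_K .
\end{equation}
The sum of eigenvalues is the value of the spectral relaxation.

\subsection{Cheeger Inequalities}

Converses to \eqref{eq:easy} for general graphs involve $\sqrt{\lambda_K}$ \citep{LOT,LRTV}. \citet{Li} recently obtained the sharp form $h_K=O(\sqrt{\lambda_K\ln K})$. On trees the dependence on $K$ disappears \citep{Miclo,DJM}, but the path shows that the square root remains. \citet{Kwok} proved that $h_2=O(k\lambda_2/\sqrt{\lambda_k})$ for every $k\ge2$, which is linear in $\lambda_2$ when few eigenvalues are small. In general, thresholding the second eigenvector can give poor cuts \citep{GM}, and its worst-case approximation ratio has order $n$ \citep{Sweeps}.

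\subsection{Background on LLPD and Ultrametric Laplacians}

LLPD is an \emph{ultrametric}, meaning that $\rho(x,y)\le\rho(x,z)\vee\rho(z,y)$. Its balls are the single linkage clusters. On the line, the LLPD between two points is the largest gap between them. Listing the leaves of a dendrogram from left to right therefore realizes every finite ultrametric as the LLPD of a subset of $\mathbb R$.

The unnormalized Laplacian of an ultrametric is diagonalized by Haar functions \citep{BGPW}; see \citet{MoranA,MoranB} for finite spaces and applications to community detection. It is also the boundary trace of a network on a tree \citep{Kigami,BGPW}. Haar functions do not in general diagonalize the normalized problem, because the degrees vary within a ball.

\section{Major Contributions}\label{sec:main}

\subsection{Motivating Examples}

Take $n$ equally spaced points on a line and a Gaussian kernel whose scale is the spacing. With Euclidean distances, $\lambda_2$ has order $n^{-2}$ and $\Ncut_2$ has order $n^{-1}$. With LLPD, all off-diagonal weights are equal and $\Ncut_2=\lambda_2$. This suggests that an ultrametric cannot be elongated, and that the relaxation should lose only a constant.

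Now let the gaps grow slowly, so that the weight between the $i$th and $j$th points is about $(i\vee j)^{-2}$. Group the points into blocks of sizes $1,2,4,\dots$. The total weight between blocks $k$ and $l$ has order $2^{-|k-l|}$, so the blocks behave like a path of length $\log_2n$. Our results say that no ultrametric is more elongated than this.

\subsection{Assumptions}

The following is our only hypothesis, and it is in force throughout.

\begin{assumption}\label{ass}
$(X,\rho)$ is an ultrametric space with $n\ge2$ points, and $W_{xy}=f_\sigma(\rho(x,y))$ for a nonincreasing kernel $f_\sigma:[0,\infty)\to(0,1]$ with $f_\sigma(0)=1$.
\end{assumption}

This covers the Gaussian kernel $f_\sigma(s)=e^{-s^2/\sigma^2}$ with LLPD, before or after denoising. As in \citet{LMM}, the diagonal of $W$ equals $1$.

\subsection{Overview of Main Results}

Recall that $\Lambda_n=\frac12\ln n+\ln\ln n+5$.

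\begin{thm}\label{thm:main}
For every $2\le K\le n$:
\begin{itemize}
\item[(i)] $h_K\le\Lambda_n\lambda_K$;
\item[(ii)] some node $C$ of the single linkage dendrogram has $\Ncut(C)\le\Lambda_n\lambda_2$;
\item[(iii)] $\Ncut_K\le144\,\Lambda_n(\lambda_1+\dots+\lambda_K)$.
\end{itemize}
\end{thm}

The next theorem shows that the leading constants in (i) and (ii) are optimal, as is the order in (iii).

\begin{thm}\label{thm:sharp}
For every $K\ge2$ and all large $N$, there is a set of $n=2N+K-2$ points in $\mathbb R$ whose Gaussian LLPD weights satisfy
\[
\Ncut_K\ge h_K\ge\big(\tfrac12-o(1)\big)(\ln N)(\lambda_1+\dots+\lambda_K).
\]
Here $o(1)\to0$ as $N\to\infty$, uniformly in $K$.
\end{thm}

For two clusters, the same logarithm governs the output of the spectral algorithm.

\begin{thm}\label{thm:sweep}
Let $u$ denote any eigenvector for $\lambda_2$.
\begin{itemize}
\item[(i)] Some threshold set $S=\{x:u_x>s\}$ has $\Ncut(S)\le2(\ln n)\lambda_2\le2(\ln n)\Ncut_2$.
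\item[(ii)] For every $\epsilon>0$ and all large even $n$, there is an $n$-point subset of $\mathbb R$ such that, with Gaussian LLPD weights, every bipartition that keeps points with equal values of $u$ together has normalized cut at least $(\frac12-\epsilon)(\ln n)\Ncut_2$.
\end{itemize}
\end{thm}

Part (ii) applies to $2$-means on the row-normalized embedding, since the embedded position of $x$ depends only on $u_x$. Other algorithms do better.

\begin{thm}\label{thm:alg}
\begin{itemize}
\item[(i)] Given the dendrogram and $t>0$, Algorithm~\ref{alg} uses $O(n)$ arithmetic operations and returns disjoint sets of conductance less than $t$. It returns at least $K$ sets whenever $t>8h_K\wedge\Lambda_n\lambda_K$.
\item[(ii)] Given $K$, $\epsilon\in(0,1)$, and $W$ with rational entries of at most $b$ bits, a $K$-partition of normalized cut at most $(1+\epsilon)\Ncut_K$ can be found in time $(nb/\epsilon)^{O(\epsilon^{-2})}$.
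\item[(iii)] Computing $\Ncut_K$ exactly from $K$ and $W$ is NP-hard, even for Gaussian LLPD weights of subsets of $\mathbb R$.
\end{itemize}
\end{thm}

Combining \eqref{eq:easy} with Theorem~\ref{thm:main}(i) gives a two-sided interpretation of eigenvalue ratios.

\begin{cor}\label{cor:gap}
For $2\le K<n$,
\[
\frac1{2\Lambda_n}\,\frac{\lambda_{K+1}}{\lambda_K}\le\frac{h_{K+1}}{h_K}\le2\Lambda_n\,\frac{\lambda_{K+1}}{\lambda_K}.
\]
\end{cor}

\section{Resistance Analysis of the Dendrogram}\label{sec:res}

We give each edge of the dendrogram a capacity, which describes cuts, and a resistance, which describes the quadratic form $\E$. We then bound the sum of their products along a path.

\subsection{Capacities and Resistances}

Let $\T$ be the dendrogram of $\rho$, made binary by breaking ties arbitrarily. Its nodes are subsets of $X$, its root is $X$, and its leaves are the singletons. We name each edge by its lower endpoint.

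For an internal node $C$, let $w_C$ be the weight between points in different children of $C$. Put $a_C=w_C-w_{C^+}\ge0$, with $a_X=w_X$. Then $W_{xy}=\sum_{C\ni x,y}a_C$ for $x\ne y$, so
\begin{equation}\label{eq:cut}
\cut(S)=\sum_{C\text{ internal}}a_C\,|C\cap S|\,|C\setminus S| .
\end{equation}
Also, $W$ is the sum of $\sum_Ca_C\mathbf 1_C\mathbf 1_C^\top$ and a nonnegative diagonal matrix. Hence it is positive semidefinite, and $\E(u)\le\|u\|_d^2$.

For any node $C$, the sum $T_C=\sum_{y\notin C}W_{xy}$ is the same for all $x\in C$. Define
\[
c_C=\cut(C)=|C|\,T_C,\qquad \mu_C=T_C+|C|\,w_C,
\]
with $w_C=\mu_C=\infty$ at leaves. For $C\ne X$ we have
\begin{equation}\label{eq:T}
T_C-T_{C^+}=(|C^+|-|C|)\,w_{C^+},\qquad\text{and hence}\qquad \mu_{C^+}=T_C+|C|\,w_{C^+}.
\end{equation}
The resistance of the edge $C$ is
\begin{equation}\label{eq:r}
r_C=\frac1{|C|}\Big(\frac1{\mu_{C^+}}-\frac1{\mu_C}\Big)=\int_{w_{C^+}}^{w_C}\frac{ds}{(T_C+|C|s)^2}\ \ge0 .
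\end{equation}
Sums over edges omit the root. The next lemma is a finite version of the representation of \citet{Kigami} and \citet{BGPW}.

\begin{lem}\label{lem:ext}
Let $u\in\mathbb R^X$ have unweighted mean $\bar u$, and put $J_C=\sum_{x\in C}(Lu)_x$. Define $\hat u$ on the nodes of $\T$ by $\hat u(X)=\bar u$ and $\hat u(C)=\hat u(C^+)+r_CJ_C$. Then $\hat u(\{x\})=u_x$ for all $x$, and $\E(u)=\sum_Cr_CJ_C^2$.
\end{lem}

\begin{proof}
The Haar function of an internal node $B$ is supported on $B$, is constant on each child, and has sum zero. Direct calculation shows that $L$ multiplies it by $\mu_B$. The Haar component of $Lu$ at $C^+$ takes the value $J_C/|C|-J_{C^+}/|C^+|$ on $C$. Since $J_X=0$, summation by parts gives
\[
u_x-\bar u=\sum_{C\ni x}\frac1{\mu_{C^+}}\Big(\frac{J_C}{|C|}-\frac{J_{C^+}}{|C^+|}\Big)=\sum_{C\ni x}r_CJ_C .
\]
This is the first claim. For the second, multiply by $(Lu)_x$ and sum over $x$.
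\end{proof}

\subsection{Upper-Bounding Path Lengths}

A path in $\T$ may have order $n$ edges. The following estimate shows that its weighted length is only logarithmic.

\begin{lem}\label{lem:chain}
Let $x\in X$.
\begin{itemize}
\item[(i)] $\sum_{C\ni x}c_Cr_C\le\ln n$.
\item[(ii)] Suppose that $0<\delta\le t\le1$, that all entries of $W$ are at least $\delta$, and that $0\le F_C\le c_C\wedge t(|C|^2+c_C)$ for every edge $C$. Then $\sum_{C\ni x}F_Cr_C\le\frac14\ln(t/\delta)+1$.
\end{itemize}
\end{lem}

\begin{proof}
We have $c_Cr_C=T_C/\mu_{C^+}-T_C/\mu_C$ and $T_X=0$. Summation by parts, \eqref{eq:T}, and $\mu_{C^+}\ge|C^+|w_{C^+}$ give
\[
\sum_{C\ni x}c_Cr_C=\sum_{C\ni x}\frac{T_C-T_{C^+}}{\mu_{C^+}}\le\sum_{C\ni x}\Big(1-\frac{|C|}{|C^+|}\Big)\le\ln n .
\]

For (ii), the intervals $(w_{C^+},w_C)$ with $C\ni x$ are disjoint subsets of $(\delta,\infty)$. By \eqref{eq:r}, we must integrate $F_C/(T_C+|C|s)^2$ over them. We use three bounds.
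\begin{itemize}
\item For $\delta<s\le t$, the integrand is at most $|C|T_C/(T_C+|C|s)^2\le1/(4s)$. This range contributes at most $\frac14\ln(t/\delta)$.
\item For $t<s\le1$, it is at most $t|C|(|C|+T_C)/(T_C+|C|s)^2\le t/s^2$. This range contributes at most $1-t$.
\item For $s>1$, the node $C$ is the leaf. This range contributes at most $\int_1^\infty t(1+T_C)(T_C+s)^{-2}\,ds=t$.\qedhere
\end{itemize}
\end{proof}

\subsection{From Routings to Eigenvalues}

We now apply the path method of \citet{DS}. A \emph{routing} is a finite family of simple paths $\gamma$ in $\T$, with endpoints $\gamma_0,\gamma_1$ and masses $m_\gamma>0$. Its \emph{load} $F_C$ is the total mass of the paths using the edge $C$. Call it \emph{$t$-admissible} if $F_C\le c_C\wedge t\,\vol(C)$ for every edge.

\begin{prop}\label{prop:route}
For each $t\in(0,1]$ there is a linear extension $u\mapsto\hat u$ from $X$ to the nodes of $\T$ with the following property. If some $t$-admissible routing satisfies
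\begin{equation}\label{eq:demand}
\sum_\gamma m_\gamma\big(\hat u(\gamma_0)-\hat u(\gamma_1)\big)^2\ge t\|u\|_d^2,
\end{equation}
then $t\|u\|_d^2\le\Lambda_n\E(u)$.
\end{prop}

\begin{proof}
Consider first the extension of Lemma~\ref{lem:ext}, and let $A=\max_x\sum_{C\ni x}F_Cr_C$. Every simple path lies in the union of two leaf-to-root paths. By Cauchy--Schwarz,
\[
\big(\hat u(\gamma_0)-\hat u(\gamma_1)\big)^2\le\Big(\sum_{C\in\gamma}r_C|J_C|\Big)^2\le2A\sum_{C\in\gamma}\frac{r_CJ_C^2}{F_C}.
\]
Multiplying by $m_\gamma$ and summing bounds the left side of \eqref{eq:demand} by $2A\,\E(u)$. By Lemma~\ref{lem:chain}(i), $2A\le2\ln n$. This is at most $\Lambda_n$ when $\ln n\le4$.

Suppose $\ln n>4$. Put $\epsilon=(\ln n)^{-2}$ and $\delta=\epsilon t/n$, and use instead the extension belonging to the kernel $f_\sigma\vee\delta$. Mark the corresponding quantities with tildes. The dendrogram is unchanged, $\tilde c_C\ge c_C$, and $\vol(C)\le|C|^2+\tilde c_C$. Lemma~\ref{lem:chain}(ii) therefore gives
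\[
2\tilde A\le\ell:=\tfrac12\ln n+\ln\ln n+2 .
\]
Since $d_x\ge1$, we also have $\tilde\E(u)\le\E(u)+\delta n\sum_xu_x^2\le\E(u)+\epsilon t\|u\|_d^2$. The first paragraph, applied to the new kernel, yields
\[
(1-\epsilon\ell)\,t\|u\|_d^2\le\ell\,\E(u).
\]
Finally, $\ell\le1.35\ln n$, so $\epsilon\ell\le0.34$ and $\epsilon\ell^2\le1.83$. Hence $\ell/(1-\epsilon\ell)=\ell+\epsilon\ell^2/(1-\epsilon\ell)\le\ell+3=\Lambda_n$.
\end{proof}

\section{Performance Guarantees for the Spectral Relaxation}\label{sec:upper}

\subsection{Two Clusters}

Write $V=\vol(X)$, and let $u$ be an eigenvector for $\lambda_2$. Then $\sum_xd_xu_x=0$. Recall that $\Ncut(S)=V\cut(S)/(\vol(S)\vol(X\setminus S))$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $t=\min_{C\ne X}\Ncut(C)$. Each $\Ncut(C)$ is the Rayleigh quotient of a centered indicator, so $0<t\le1$. Route mass $t\,d_xd_y/V$ between each unordered pair of leaves. The loads are
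\[
F_C=t\,\vol(C)\,\vol(X\setminus C)/V\le c_C\wedge t\,\vol(C).
\]
Condition \eqref{eq:demand} holds with equality. Proposition~\ref{prop:route} gives $t\le\Lambda_n\lambda_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}(i)]
Bound $|u_x-u_y|$ by the increments of $\hat u$ along the path from $x$ to $y$, and use $|J_C|\le\sum_{x\in C}|(Lu)_x|$. Lemmas~\ref{lem:ext} and \ref{lem:chain}(i) give
\[
\frac12\sum_{x,y}W_{xy}|u_x-u_y|\le\sum_Cc_Cr_C|J_C|\le(\ln n)\,\lambda_2\sum_xd_x|u_x| .
\]
Let $t$ be the least normalized cut of a nontrivial threshold set $S_s=\{x:u_x>s\}$. The left side above equals
\[
\int\cut(S_s)\,ds\ge\frac tV\int\vol(S_s)\vol(X\setminus S_s)\,ds=\frac t{2V}\sum_{x,y}d_xd_y|u_x-u_y|\ge\frac t2\sum_xd_x|u_x|,
\]
where the last step is Jensen's inequality in $y$. Thus $t\le2(\ln n)\lambda_2$.
\end{proof}

\subsection{Any Number of Clusters}

\subsubsection{Supporting Lemma}

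\begin{defn}\label{def:tau}
For a set $U$ of nodes of $\T$, let $c(U)$ be the total capacity of the edges leaving $U$. Let $S(U)=\{x:\{x\}\in U\}$ and $d(U)=\vol(S(U))$. When $d(U)>0$, put $\psi(U)=c(U)/d(U)$. Let $\tau_K$ be the minimum of $\max_j\psi(U_j)$ over disjoint sets $U_1,\dots,U_K$ with $d(U_j)>0$.
\end{defn}

If $x\in S(U)$ and $y\notin S(U)$, the path between them has an edge $C$ leaving $U$, and $W_{xy}$ is counted in $c_C$. Hence
\begin{equation}\label{eq:dom}
\varphi(S(U))\le\psi(U),\qquad h_K\le\tau_K .
\end{equation}
We have $\tau_1=0<\tau_2\le\dots\le\tau_n\le1$, the last bound being witnessed by the leaves.

The following construction is the usual greedy method for packing and piercing subtrees \citep{GL}. \citet{DJ} applied it to the expansion of trees.

\begin{lem}\label{lem:Z}
For each $t>0$ there is a set $Z$ of nodes such that:
\begin{itemize}
\item[(a)] $c(U)\ge t\,d(U)$ for every $U$ disjoint from $Z$;
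\item[(b)] $c_z<t\,\vol(z)$ for every $z\in Z$;
\item[(c)] $|Z|=\#\{k:\tau_k<t\}$.
\end{itemize}
\end{lem}

\begin{proof}
Start with $Z=\emptyset$ and visit the nodes, children before parents. Add $z$ to $Z$ if it is the top node of a connected set $U_z$ that avoids the current $Z$ and has $c(U_z)<t\,d(U_z)$.

At the end, (a) holds for connected sets, and hence for all sets by summing over components. Since $c_z\le c(U_z)$ and $d(U_z)\le\vol(z)$, (b) holds. If a later set $U_{z'}$ met $U_z$, then $z'$ would be an ancestor of $z$, and $U_{z'}$ would contain $z$ by connectedness. This is excluded, so the sets $U_z$ are disjoint. Thus there are $|Z|$ disjoint sets with $\psi<t$, and by (a) there cannot be more.
\end{proof}

\subsubsection{Main Result}

In view of \eqref{eq:dom}, the next theorem implies Theorem~\ref{thm:main}(i).

\begin{thm}\label{thm:tau}
For $2\le K\le n$, we have $\tau_K\le\Lambda_n\lambda_K$.
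\end{thm}

\begin{proof}
Let $t=\tau_K$ and take $Z$ from Lemma~\ref{lem:Z}, so that $|Z|\le K-1$. Give each leaf $\{x\}\notin Z$ a supply of $t\,d_x$, and treat $Z$ as a single sink. By (a) and the max-flow min-cut theorem, all the supply can be sent to $Z$ within the capacities $c_C$. Decompose the flow into simple paths, discarding cycles. Each path meets $Z$ only at its end, and each edge is used in only one direction.

This routing is $t$-admissible. Indeed, if the edge $C$ is used upward, the paths using it start in $C$, so $F_C\le t\,\vol(C)$. If it is used downward, each path using it ends at a maximal member $z$ of $\{z\in Z:z\subseteq C\}$, which it enters through the edge $z$. These maximal members are disjoint subsets of $C$. Hence (b) gives $F_C\le\sum_zc_z\le t\,\vol(C)$.

Take the extension from Proposition~\ref{prop:route}. Since $|Z|<K$, the span of the first $K$ eigenvectors contains some $u\ne0$ with $\hat u=0$ on $Z$. For this $u$, condition \eqref{eq:demand} holds with equality. Therefore
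\[
t\|u\|_d^2\le\Lambda_n\E(u)\le\Lambda_n\lambda_K\|u\|_d^2.\qedhere
\]
\end{proof}

To bound $\Ncut_K$ by the sum of the eigenvalues, we need a single partition that reflects all of $\tau_1,\dots,\tau_K$. The following proposition is proved in Appendix~\ref{app:sum}. Together with Theorem~\ref{thm:tau}, it gives Theorem~\ref{thm:main}(iii).

\begin{prop}\label{prop:sum}
For $2\le K\le n$, we have $\Ncut_K\le144(\tau_1+\dots+\tau_K)$.
\end{prop}

\begin{rem}
The first paragraph of the proof of Proposition~\ref{prop:route} does not use the diagonal of $W$. Hence $h_K\le2(\ln n)\lambda_K$ also holds with the zero diagonal of \citet{NJW}. Moreover, $c_Cr_C\le1$, and $r_C=0$ when $w_C=w_{C^+}$. For the approximate LLPD of \citet{LMM} with $m$ scales, $\Lambda_n$ may therefore be replaced by $2m$ in Theorem~\ref{thm:main}.
\end{rem}

\subsection{Comparison with Related Results}

The ultrametric theorem of \citet{LMM} gives exact recovery of labels when $W$ is close to a block matrix, with a tolerance that depends on $K$ and on cluster balance. Theorem~\ref{thm:main} concerns cut values and needs no such structure. It also runs in the opposite direction: observing a small $\lambda_K$ certifies that $K$ well-separated groups exist.

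The general bound $O(\sqrt{\lambda_K\ln K})$ is weaker than Theorem~\ref{thm:main}(i) once $\lambda_K\ll\ln K/\ln^2n$. For the Gaussian kernel, this needs only that the $K$ clusters be balanced, internally tight at scale $\sigma$, and separated by a large multiple of $\sigma\sqrt{\ln(K\ln n)}$. The bound of \citet{Kwok} loses a factor proportional to the number of small eigenvalues, and each nearly isolated point contributes one of these. Theorems~\ref{thm:main} and \ref{thm:sweep}(i) are unaffected by that number.

\section{Sharpness of the Guarantees}\label{sec:lower}

\subsection{A Dataset with Two Arms}

Let $M=\lceil\sqrt N\ln N\rceil$ and $M\le M'\le\lceil\sqrt N\ln^2N\rceil$. On $Y=\{x_1,\dots,x_N,y_1,\dots,y_N\}$ define, for $i<j$,
\[
W_{x_ix_j}=\begin{cases}1/2,&j\le M,\\ 1/(j(j-1)),&j>M.\end{cases}
\]
Define $W_{y_iy_j}$ in the same way using $M'$, and put $W_{x_iy_j}=N^{-2}$ for all $i,j$. These are Gaussian LLPD weights. To realize them, place the points on a line in the order $x_1,\dots,x_N,y_N,\dots,y_1$, with a gap of $\sigma\sqrt{\ln(1/W_{zz'})}$ between neighbors $z,z'$.

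Call $A=\{x_1,\dots,x_M\}$ and $B=\{y_1,\dots,y_{M'}\}$ the \emph{cores}. Their volumes satisfy $V_A\sim\frac12N\ln^2N$ and $V_B\sim\frac12M'^2$, and every other point has degree at most $2$. Put
\[
R=\frac12\ln\frac{N^2}{(M+1)(M'+1)}=\big(\tfrac12-o(1)\big)\ln N .
\]

\begin{lem}\label{lem:ex}
For large $N$, the following hold in $Y$.
\begin{itemize}
\item[(a)] A set that splits a core has cut at least $(M-1)/2$. A set that contains one core and avoids the other has cut at least $1$.
\item[(b)] Every $u$ satisfies $\sum_{z\in Y}(u_z-u_{x_1})^2\le3N\ln(2N)\,\E(u)$.
\item[(c)] There is $v:Y\to[-1,1]$ with $v=1$ on $A$, $v=-1$ on $B$, and $\E(v)\le4/R$. If $M=M'$, it is odd under the exchange $x_i\leftrightarrow y_i$.
\end{itemize}
\end{lem}

\begin{proof}
For $M\le j\le N$, the node $C_j=\{x_1,\dots,x_j\}$ has $T_{C_j}=1/j$ and $c_{C_j}=1$.

(a) The first claim is immediate. For the second, consider each pair $z,z'$ not contained in one core, and send flow $W_{zz'}$ from the left point to the right one. At $x_j$ with $j>M$, the inflow and outflow both equal $1/j$. The same holds on the other arm. This is a feasible flow of value $1$ from $A$ to $B$.

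(b) Every edge $C\ni x_1$ has $c_C\ge1$. By Lemmas~\ref{lem:ext} and \ref{lem:chain}(i),
\[
(u_{x_1}-\bar u)^2\le\E(u)\sum_{C\ni x_1}r_C\le\ln(2N)\,\E(u).
\]
All weights are at least $N^{-2}$, so $\sum_z(u_z-\bar u)^2\le\frac N2\E(u)$. Adding $2N$ times the first bound to the second proves (b).

(c) Let $u$ be the mean-zero solution of $Lu=\mathbf 1_A/M-\mathbf 1_B/M'$. By symmetry it is constant on each core, and the two constants differ by $u^\top Lu=\E(u)$. By the maximum principle, all its values lie between them. For $M<j\le N$,
\[
\frac1{\mu_{C_j}}=\frac{j(j-1)}{2j-1}=\frac{2j-1}4-\frac1{4(2j-1)} .
\]
Hence $r_{C_j}\ge1/(2j)$ for $M<j<N$, and $J_{C_j}=1$. Summing over both arms in Lemma~\ref{lem:ext} gives $\E(u)\ge R$. An affine rescaling gives $v$, with $\E(v)=4/\E(u)$. If $M=M'$, then $u$ and $v$ are odd.
\end{proof}

Two kinds of sets have conductance much larger than $1/V_A$. A set that splits a core has $\varphi\ge(M-1)/(2\vol(Y))$, where $\vol(Y)=O(N\ln^4N)$. A set that avoids both cores has $\varphi\ge1/(6N\ln(2N))$, by (b) applied to its indicator.

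\subsection{Lower-Bounding the Relaxation Gap}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $M'=\lceil\sqrt N\ln^2N\rceil$, so that $V_B/V_A\to\infty$. Consider two disjoint sets, neither of the kinds just described. One of them contains $A$ and avoids $B$. Thus $h_2(Y)\ge1/(V_A+4N)$. On the other hand, $\min_s\|v-s\|_d^2\ge4V_AV_B/(V_A+V_B)$, so
\[
\lambda_2(Y)\le\frac1R\Big(\frac1{V_A}+\frac1{V_B}\Big).
\]
Therefore $h_2(Y)\ge(1-o(1))R\,\lambda_2(Y)$.

For $K>2$, add $K-2$ distant points, each with weight $\omega$ to every other point. As $\omega\to0$, the sum of the first $K$ eigenvalues tends to $\lambda_2(Y)$. Among any $K$ disjoint sets, two avoid the new points, so $\liminf h_K\ge h_2(Y)$. Now take $\omega$ sufficiently small. The inequality $\Ncut_K\ge h_K$ follows from the definitions.
\end{proof}

\subsection{Lower-Bounding the Approximation Ratio}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}(ii)]
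Take $M'=M$ and put $\beta=2/(RV_A)$. Add a point $p$ between the arms, with weight $N^{-2}$ to each point of $Y$. Add a distant point $q$, with weight $\omega=(1+\epsilon)\beta/(2N)$ to all other points. For large $N$ we have $\omega<N^{-2}$, so these are again LLPD weights on a line. Here $n=2N+2$, and
\[
\Ncut_2\le\Ncut(\{q\})=(1+\epsilon+o(1))\beta .
\]
Extend $v$ by zero to $p$ and $q$. It is odd, hence orthogonal to the constants, and its energy is at most $4/R+4/N$. Thus $\lambda_2\le(1+o(1))\beta$.

We claim that every eigenvector for $\lambda_2$ is odd. Otherwise there is an even one, $u$, with $\|u\|_d=1$. For $z,z'$ in the same core, $\mathbf 1_z-\mathbf 1_{z'}$ is an eigenvector with eigenvalue $1-1/(2d_z)>\lambda_2$. By orthogonality and evenness, $u$ takes a single value $\alpha$ on $A\cup B$.

Let $\bar u$ be the mean of $u$ over $Y$. Since $\lambda_2=O(1/(N\ln^3N))$, Lemma~\ref{lem:ex}(b) gives $\sum_{z\in Y}(u_z-\alpha)^2=o(1)$. In particular $\bar u-\alpha=o(1)$. The edges at $p$ give $(2/N)(u_p-\bar u)^2\le\lambda_2$, so $u_p-\alpha=o(1)$. Consequently
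\[
1\le\|u-\alpha\|_d^2=(1+o(1))(u_q-\alpha)^2+o(1).
\]
The edges at $q$ now give $\lambda_2\ge2N\omega(u_q-\bar u)^2\ge(1+\epsilon-o(1))\beta$. This contradiction proves the claim.

It follows that $u_p=u_q=0$ for every eigenvector for $\lambda_2$. Consider a bipartition that keeps $p$ and $q$ together. If it splits a core, or if one side avoids both cores and meets $Y$, its normalized cut is much larger than $1/V_A$. Indeed, the new points change the estimates following Lemma~\ref{lem:ex} only by bounded factors. The same conclusion holds if one side is $\{p,q\}$, whose cut is at least $2/N$. In the remaining case the cores are on opposite sides, and the normalized cut is at least $2/(V_A+O(N))$.

In every case the normalized cut is at least $(1-o(1))R\beta$. Its ratio to $\Ncut_2$ is at least $R/(1+\epsilon+o(1))$, which exceeds $(\frac12-\epsilon)\ln n$ for large $N$.
\end{proof}

\section{Computing Cuts without Eigenvectors}\label{sec:alg}

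Algorithm~\ref{alg} implements Lemma~\ref{lem:Z}. It is the tree algorithm of \citet{DJ}, applied to $\T$ with capacities $c_C$. Partitioning a graph through a tree that approximates its cuts is an established strategy \citep{Racke,Hanauer}. The new point is that, for an ultrametric, the dendrogram approximates all cuts within a constant factor.

\begin{algorithm}[htb]
\caption{Disjoint clusters of conductance less than $t$}\label{alg}
\textbf{Input:} $\T$, $\{w_C\}$, $t$\qquad\textbf{Output:} the sets $S(U_z)$, $z\in Z$
\begin{algorithmic}[1]
\STATE Compute $T_C$ from the root down using \eqref{eq:T}. Set $c_C=|C|T_C$, $d_x=1+T_{\{x\}}$, $Z=\emptyset$.
\FOR{each node $C$, children before parents}
\STATE If $C=\{x\}$, set $g(C)=t\,d_x$. Otherwise let $g(C)$ be the sum of $g'(B)$ over the children $B$.
\STATE If $g(C)>c_C$, add $C$ to $Z$ and set $g'(C)=-c_C$. Otherwise set $g'(C)=g(C)\vee(-c_C)$.
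\ENDFOR
\STATE Grow each $U_z$ downward from $z$, including a child $B$ when $B\notin Z$ and $g(B)>-c_B$.
\end{algorithmic}
\end{algorithm}

The proof of the next lemma follows the idea of Doob's upcrossing inequality.

\begin{lem}\label{lem:eight}
For disjoint $S_1,\dots,S_K\subseteq X$, there are disjoint node sets $U_j$ with $S(U_j)=S_j$ and $c(U_j)\le8\,\cut(S_j)$. In particular, $\tau_K\le8h_K$.
\end{lem}

\begin{proof}
Fix $S=S_j$ and put $p_C=|S\cap C|/|C|$. Working down from the root, put $C$ in $U$ if $p_C\ge3/4$, or if $C^+\in U$ and $p_C>1/4$. Then $S(U)=S$. At a highest node belonging to two sets $U_i$ and $U_j$, one proportion would be at least $3/4$ and the other greater than $1/4$. Hence the $U_j$ are disjoint.

Call $B$ a \emph{switch} if exactly one of $B$ and $B^+$ is in $U$. Let $N_C=|C|^{-1}\sum|B|$, summed over switches $B\subsetneq C$. We claim that
\[
N_C\le2p_C\quad\text{if }C\notin U,\qquad N_C\le2(1-p_C)\quad\text{if }C\in U .
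\]
This holds at leaves. At an internal node, $N_C$ is the size-weighted average over the children $B$ of $N_B+\mathbf 1\{B\text{ is a switch}\}$. Suppose $C\notin U$. By induction, a child outside $U$ contributes at most $2p_B$. A child in $U$ has $p_B\ge3/4$ and contributes at most $1+2(1-p_B)\le2p_B$. The case $C\in U$ is symmetric, and the claim follows.

Since $p_C<3/4$ outside $U$ and $p_C>1/4$ inside, $N_C\le8p_C(1-p_C)$ at every node. Using \eqref{eq:cut} twice,
\[
c(U)\le\sum_{B\text{ switch}}\ \sum_{C\supsetneq B}a_C|B||C|=\sum_Ca_C|C|^2N_C\le8\,\cut(S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(i)]
By induction, $g(C)-c_C$ is the maximum of $t\,d(U)-c(U)$ over connected sets $U$ with top node $C$ that avoid the earlier members of $Z$. The algorithm therefore carries out the construction of Lemma~\ref{lem:Z}, and it returns at least $K$ sets exactly when $t>\tau_K$. Apply \eqref{eq:dom}, Theorem~\ref{thm:tau} and Lemma~\ref{lem:eight}. Each of the $2n-1$ nodes takes constant work.
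\end{proof}

Parts (ii) and (iii) are proved in Appendices~\ref{app:ptas} and \ref{app:hard}. Earlier algorithms for path-based distances optimize $K$-means-type and center-based objectives \citep{Fischer,Draganov}. For general weights, the closely related uniform sparsest cut problem has an $O(\sqrt{\ln n})$ approximation \citep{ARV}, and a recent preprint reports that approximating it within any constant is NP-hard \citep{OpenAI}.

\section{Conclusions and Future Directions}\label{sec:conc}

For LLPD, each eigenvalue of the normalized Laplacian measures the corresponding multiway expansion within a logarithmic factor, on every dataset and at every scale. The worst case comes from a dense core followed by slowly widening gaps, which imitates a path of logarithmic length.

Several questions remain. We have not optimized the factor $144$, and we do not know whether the gap for $\Ncut_K$ has leading constant $\frac12$ when $K\ge3$. Our upper bounds do not analyze the $K$-means step applied to the spectral embedding. The approximation scheme is too slow for practice, and we have not tested Algorithm~\ref{alg} on data. Finally, the hardness proof uses unbounded $K$ and high numerical precision. It leaves open both exact algorithms for fixed $K$ and a fully polynomial approximation scheme.

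\appendix

\section{Proof of Proposition~\ref{prop:sum}}\label{app:sum}

Let $t=\tau_K$ and take $Z$ from Lemma~\ref{lem:Z}, so that $|Z|<K$. We use the standard inequality
\begin{equation}\label{eq:posi}
c(U\setminus U')+c(U'\setminus U)\le c(U)+c(U').
\end{equation}

\subsection{Isolating the Nodes of $Z$}

For $z\in Z$, let $s_z$ be the minimum of $t$ and all values $\psi(U)$ with $U\cap Z=\{z\}$. Pad this list with copies of $t$ to obtain $s_1,\dots,s_K$.

Fix $0\le s<t$, and let $k$ be the number of indices with $\tau_i\le s$. There are $k$ disjoint sets with $\psi\le s$, and each meets $Z$. At least $2k-K$ of them meet $Z$ exactly once. Hence at most $2(K-k)$ of the $s_j$ exceed $s$. Integrating over $s$ gives
\begin{equation}\label{eq:ssum}
\sum_{j=1}^Ks_j\le2\sum_{k=1}^K\tau_k .
\end{equation}

Call $z$ \emph{good} if $s_z\le t/6$, and let $m$ be the number of good nodes. For good $z$, let $I_z$ be an inclusion-minimal minimizer of $c$ among the sets that meet $Z$ exactly in $z$. These are isolating cuts in the sense of \citet{Dahlhaus}. They are disjoint, because \eqref{eq:posi} shows that $I_z\setminus I_{z'}$ is also a minimizer for $z$.

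Let $U$ attain $s_z$. Then $c(I_z)\le c(U)$. Since $U\setminus I_z$ avoids $Z$,
\[
t\,d(U\setminus I_z)\le c(U\setminus I_z)\le2c(U)\le t\,d(U)/3 .
\]
Thus $d(I_z)\ge\frac23d(U)$, and $\psi(I_z)\le\frac32s_z\le t/4$.

\subsection{Completing the Family}

Choose disjoint sets $B_1,\dots,B_K$, each inclusion-minimal subject to $d(B_j)>0$ and $\psi(B_j)\le t$. Consider one of them, $B$, and one isolating set $I=I_z$. Put $P=B\cap I$. Let $\alpha$ be the capacity between $P$ and the complement of $I$, and let $\beta$ be the capacity between $P$ and $I\setminus P$. If $P\ne\emptyset$, minimality of $B$ gives
\[
t\,d(B)-t\,d(P)\le c(B\setminus P)\le c(B)-\beta+\alpha\le t\,d(B)-\beta+\alpha .
\]
So in all cases $\beta\le\alpha+t\,d(P)$.

Call $B$ \emph{inner} if $\alpha<t\,d(P)$ for some good $z$. In this case fix one such $z$, and call $P$ a \emph{piece} of $I_z$. It satisfies $\psi(P)=(\alpha+\beta)/d(P)\le3t$. Otherwise call $B$ \emph{outer}. An outer set has $t\,d(P)\le\alpha$ and $\beta\le2\alpha$ for every good $z$.

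Let $I_z'$ be $I_z$ with all outer sets removed. For fixed $z$, the values $\alpha$ of the outer sets sum to at most $c(I_z)$. Therefore
\[
c(I'_z)\le c(I_z)+\sum(\beta-\alpha)\le2c(I_z),\qquad d(I'_z)\ge d(I_z)-c(I_z)/t\ge\tfrac34d(I_z).
\]
It follows that $\psi(I'_z)\le4s_z$.

Start with the $m$ disjoint sets $I'_z$. We can enlarge the family by one set in any of three ways:
\begin{itemize}
\item add an outer set;
\item replace some $I'_z$ by two pieces of $I_z$;
\item add another piece of an $I_z$ for which this replacement has been made.
\end{itemize}
Each step preserves disjointness and raises the sum of the values $\psi$ by at most $6t$. At most one piece of each $I_z$ is lost to the count, so at least $K-m$ steps are available. After $K-m$ steps we have disjoint sets $U_1,\dots,U_K$ with
\[
\sum_j\psi(U_j)\le4\sum_{z\text{ good}}s_z+6t(K-m)\le36\sum_js_j\le72\sum_k\tau_k,
\]
by \eqref{eq:ssum}.

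Finally, label the sets so that $S(U_1)$ has the largest volume, and add all uncovered points to it. The enlarged set has cut at most $\sum_{j\ge2}\cut(S(U_j))$, and hence conductance at most $\sum_{j\ge2}\varphi(S(U_j))$. By \eqref{eq:dom}, the resulting partition has normalized cut at most $144\sum_k\tau_k$.\qed

\section{Proof of Theorem~\ref{thm:alg}(ii)}\label{app:ptas}

It suffices to obtain a factor $1+O(\epsilon)$ for $\epsilon\le1/2$. A node \emph{splits} a set if it contains some but not all of the set's points. We show that some nearly optimal partition has few parts split by any one node. We then search over such partitions.

\subsection{Decomposing One Cluster}

\begin{lem}\label{lem:pieces}
Every nonempty $S\subseteq X$ has a partition into sets $S^i$ with $\sum_i\cut(S^i)\le(1+4\epsilon)\cut(S)$, such that every node $C$ splitting some $S^i$ has $|S\cap C|\ge\epsilon|C|$.
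\end{lem}

\begin{proof}
Call $C$ \emph{dense} if $|S\cap C|\ge\epsilon|C|$. Group the points of $S$ according to the connected component of dense nodes that contains their leaf. A node splitting a group lies on a path between two of its leaves, so it is dense.

By \eqref{eq:cut}, $\sum_i\cut(S^i)-\cut(S)=\sum_Ca_CQ_C$, where $Q_C$ counts the ordered pairs in $S\cap C$ that lie in different groups. It suffices to show that $Q_C\le4\epsilon|S\cap C||C\setminus S|$.

If $C$ is not dense, then $|S\cap C|\le2\epsilon|C\setminus S|$, and the bound follows from $Q_C\le|S\cap C|^2$. If $C$ is dense, the points of $S\cap C$ outside the component of $C$ lie in disjoint descendants of $C$ that are not dense. There are therefore at most $2\epsilon|C\setminus S|$ of them. Every pair counted by $Q_C$ includes such a point, and the bound again follows.
\end{proof}

\subsection{A Nearly Optimal Partition with Few Split Parts}

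Let $S_1,\dots,S_K$ be optimal, with volumes $V_j$, of which $V_1$ is the largest. For $j\ge2$, decompose $S_j$ by Lemma~\ref{lem:pieces}. Let $P_j$ be a group of least conductance, let $G_j=S_j\setminus P_j$, and put $\beta_j=(1+4\epsilon)\varphi(S_j)$. Then $\varphi(P_j)\le\beta_j$, and
\begin{equation}\label{eq:G}
\cut(G_j)\le\beta_jV_j-\cut(P_j)=(\beta_j-\varphi(P_j))V_j+\varphi(P_j)\vol(G_j).
\end{equation}

Call $j$ \emph{heavy} if $\vol(G_j)>\epsilon V_1$. If at least $\epsilon^{-2}$ indices are heavy, move every $G_j$ into $S_1$. Otherwise move only those with $j$ not heavy. Let $V'$ be the new volume of the first part. In the first case $V'\ge V_1/\epsilon$. So in both cases $V'\ge V_j$ for all $j$, and each moved set has $\vol(G_j)\le\epsilon V'$. By \eqref{eq:G}, each moved index satisfies
\[
\varphi(P_j)+\cut(G_j)/V'\le(1+\epsilon)\beta_j .
\]
Since the cut function is subadditive, the new partition has normalized cut at most $(1+\epsilon)(1+4\epsilon)\Ncut_K$.

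A node splits at most $\epsilon^{-1}$ of the parts $P_j$, because the $S_j$ are disjoint. There are at most $1+\epsilon^{-2}$ other parts. Hence every node splits at most $2\epsilon^{-2}$ parts.

\subsection{Dynamic Programming}

Process $\T$ from the leaves upward. A \emph{record} at $C$ describes a partition of $C$ into closed parts, which are complete, and at most $2\epsilon^{-2}$ open parts, which may receive more points. It stores the number of closed parts and, for each open part $S\subseteq C$, the three numbers
\[
|S|,\qquad\vol(S),\qquad\sum_{B\subseteq C\text{ internal}}a_B|B\cap S||B\setminus S| .
\]
For each record we keep the least total conductance of the closed parts, with a pointer to a partition attaining it. At a leaf, the singleton is either open or closed.

At an internal node, try all pairs of records of the children, all partial matchings between their open parts, and all choices of parts to close. Matched parts are merged, and the stored numbers determine the new ones. By \eqref{eq:cut}, the cut of a part closed at $C$ is its third number plus $\sum_{B\supsetneq C}a_B|S|(|B|-|S|)$. At the root we require $K$ closed parts and no open ones.

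To limit the number of records, round at every node to powers of $1+\epsilon/n$. Round volumes down and nonzero partial cuts up. Since $\T$ has at most $n$ levels, the computed cost of any partition lies between its true cost and $e^{2\epsilon}$ times that cost. Volumes lie in $[1,n^2]$, and nonzero partial cuts lie in $[2^{-2b},2n^2]$. Each therefore takes $O(n(b+\ln n)/\epsilon)$ values. The numbers of records and transitions are $(nb/\epsilon)^{O(\epsilon^{-2})}$. The partition of the previous subsection is among those searched, which completes the proof.\qed

\section{Proof of Theorem~\ref{thm:alg}(iii)}\label{app:hard}

We reduce from \textsc{Equipartition}. As in the reduction of \citet{DJ} for trees, we exploit convexity of the cost in the volume of a central cluster. The instance consists of positive integers $\xi_1,\dots,\xi_k$ with sum $\Sigma$, where we may assume that $k$ is even and large. We seek a set $A$ of $k/2$ indices whose integers sum to $\Sigma/2$.

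Put $v_i=1+\xi_i/(2\Sigma)$, $v(A)=\sum_{i\in A}v_i$, and $v^*=k/2+1/4$. Then $A$ is a solution exactly when $v(A)=v^*$. Otherwise $|v(A)-v^*|\ge1/(4\Sigma)$, and this difference is at least $3/4$ if $|A|\ne k/2$.

\subsection{An Auxiliary Graph}

Let $q=k^{20}$ and $q'=q+2k-2$. Take vertices $H$, $I_1,\dots,I_k$ and $B_1,\dots,B_k$. Edges at $H$ have weight $q$, the edges $I_iB_i$ have weight $q'$, and all other edges have weight $1$. Prescribe the volumes $V_0=k^5$ for $H$, $v_i$ for $I_i$, and $V_i>0$ for $B_i$, where
\[
G(a)=2kq+a(4k-3-a),\qquad\kappa=\frac{G(k/2)}{(V_0+v^*)^2},\qquad V_i(V_i+v_i)=\frac{2q'}\kappa .
\]
Thus $\kappa\sim2k^{11}$ and $V_i\sim k^{9/2}$. Set $K=k+1$.

A set $A$ defines a \emph{canonical} partition: $H,B_1,\dots,B_k$ lie in different parts, and $I_i$ joins $H$ if $i\in A$ and joins $B_i$ otherwise. The part of $B_i$ has cut $2q'$ in either case, and the part of $H$ has cut $G(|A|)$. The cost is
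\[
\sum_i\frac{2q'}{V_i+v_i}+\kappa\,v(A)+\frac{G(|A|)}{V_0+v(A)}
=F^*+\frac{\kappa(v(A)-v^*)^2+G(|A|)-G(k/2)}{V_0+v(A)},
\]
where $F^*=\sum_i2q'/(V_i+v_i)+\kappa(V_0+2v^*)$. Since $|G(|A|)-G(k/2)|\le4k^2$, the cost equals $F^*$ if $A$ is a solution and is at least $F^*+\Sigma^{-2}$ otherwise.

Every other partition costs more than $F^*+1$. To see this, put $F_0=2kq/V_0+\sum_i2q/V_i$. Then $F_0=O(qk^{-7/2})$ and $F^*=(1+O(k^{-3}))F_0$. A part containing only vertices $I_i$ has conductance at least $2q/3$, which is too large. So we may assume that $H,B_1,\dots,B_k$ lie in different parts. The part of $H$ then has cut at least $2kq$. The part of $B_j$ has cut at least $2q$, and at least $3q$ if it contains some $I_i$ with $i\ne j$. The vertices $I_i$ add at most $2k$ to any volume. Hence a noncanonical partition costs at least
\[
(1-O(k^{-3}))F_0+(1-o(1))qk^{-9/2}>F^*+1 .
\]

\subsection{Realization by an Ultrametric}

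Replace $H$ by a group of $q^3$ points and every other vertex by a group of $q^2$ points. Between different groups use weight $\eta$, except for weight $\eta q'$ between $I_i$ and $B_i$. Inside a group of $m$ points with prescribed volume $v$, use the constant weight $\omega$ determined by $m+m(m-1)\omega=q^3v$. In every group, $q^{-3}\le\omega<1$. For $\eta q'<q^{-3}$, these weights come from an ultrametric, and so they are Gaussian LLPD weights on a line. The number of points is polynomial in $k$.

The total weight between two groups is $\eta q^4$ times the auxiliary edge weight. A partition that keeps all groups whole therefore has normalized cut $\eta q(1+O(\eta qn))$ times its auxiliary cost. A partition that splits a group has normalized cut at least $q^{-3}n^{-2}$.

Choose $\eta$, and rational approximations of the $V_i$ and $F^*$, with polynomially many bits. We can arrange that $\eta q(F^*+1)<q^{-3}n^{-2}$ and that the combined error in each auxiliary cost and in $F^*$ is below $\Sigma^{-2}/8$. Then the instance has a solution exactly when $\Ncut_K\le\eta q(F^*+\Sigma^{-2}/2)$.\qed

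\end{document}
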